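\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\hER}{\widehat{\mathrm{ER}}}
\newcommand{\Bal}{\mathrm{Bal}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\PEHE}{\mathrm{PEHE}}
\newcommand{\CATE}{\mathrm{CATE}}

\title{When Balancing Helps: Sharp Rates for Representation Balancing in Survival Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

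\begin{document}
\maketitle

\begin{abstract}
Representation balancing estimates Conditional Average Treatment Effects (CATE) by fitting the factual outcomes while penalizing a distance between the treatment groups in a latent space. It is justified by upper bounds on the risk, which do not say whether the penalty improves the estimator or what weight it should receive. We answer both questions for a censored likelihood with Gaussian kernel heads and a reweighted Wasserstein penalty. Let the survival curves be $\beta$-smooth functions of $k$ unknown scores; all rates are up to logarithms. Without balancing, the best worst-case squared error is $n^{-2\beta/(4\beta+k)}$, even under oracle tuning. When $k=1$, balancing attains the minimax rate $n^{-2\beta/(2\beta+1)}$ with no tuning and no model for treatment or censoring. In a large enough latent space, neither weight decay nor balancing without weights achieves any such gain. When $k\ge2$, no weight on the Wasserstein penalty improves the exponent, but a regularized transport penalty is minimax for all $k$ and $\beta$. The reason is that the imbalance left after reweighting measures the complexity of the representation.
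\end{abstract}

\section{Introduction}

A common way to estimate treatment effects from observational data is to learn a representation of the covariates, attach one prediction head to each treatment, and penalize the distance between the treated and control groups in the latent space \cite{shalit,johansson}. Abraich, Guilloux and Hanczar \cite{survcaus} carried this method to censored survival times. Their network, SurvCaus, combines a discrete-time likelihood, a ridge penalty on the heads, learned sample weights and a Wasserstein penalty.

The theory behind these methods bounds the Precision in Estimation of Heterogeneous Effect (PEHE) by a factual risk plus an imbalance. Such a bound suggests an objective. It does not show that the minimizer is more accurate than the same network trained without the penalty.

Experiments show that the weight of the penalty matters a great deal. In Figure~1 of \cite{survcaus}, the error is large for small weights, drops to a minimum, and then explodes. The authors leave the theoretical study of this effect open. We determine the risk as a function of this weight, with upper and lower bounds, in a model where the heads belong to a reproducing kernel Hilbert space (RKHS).

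\paragraph{Contributions.} The paper establishes the following results.
\begin{itemize}
\item Whatever the propensity score, the optimally reweighted Wasserstein distance is, up to logarithms, an explicit function of the singular values of the encoder's last layer. It controls the overfitting of the heads, which gives a PEHE bound with a remainder of order $1/n$ up to logarithms (Section~\ref{sec:bound}).
\item We find the worst-case PEHE as a function of the ridge and balancing weights. Wasserstein balancing improves the best attainable exponent if and only if survival depends on a single score, and it is then minimax (Section~\ref{sec:rates}).
\item One sequence of distributions defeats all tunings of the unbalanced network at once. In a large enough latent space it also defeats every form of weight decay and unweighted balancing (Section~\ref{sec:rates}).
\item A transport penalty with a ridge on the plan is minimax for any number of scores (Section~\ref{sec:plus}).
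\end{itemize}

\section{Related works}

Balancing bounds for the PEHE are due to \cite{shalit}, and to \cite{johansson} with weights. Survival versions appear in \cite{chapfuwa,survite,survcaus}. The choice of the balancing coefficient is studied through a generalization bound in \cite{liang}, and several balancing weights are compared in \cite{whenweights}. Enforcing balance can also discard information and create bias \cite{support,melnychuk}. We know of no earlier matching bounds for the minimizer of a representation balancing objective, nor of a proof that the penalty improves its rate.

The idea that a discrepancy between two subsamples measures complexity is that of the maximum discrepancy penalty \cite{bbl}, and it is applied to transport costs between learned features in \cite{chuang}. There the two subsamples have the same law. Treatment groups do not, and the weights are what makes up for this. The link between optimal Wasserstein weights and nearest neighbor matching is known \cite{kallus}, as is the order $n^{-1/k}$ of matching distances in a fixed $k$-dimensional space \cite{abadie}.

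The minimax rate itself is classical \cite{stone}, and it is attained in index models by aggregation and by Bayesian methods \cite{gaiffas,tokdar}. Our question is whether balancing attains it. A ridge on kernel heads can by itself favor encoders of low rank \cite{chen}; our lower bounds show the limit of this effect. The upper bounds use the likelihood argument of \cite{barron} and the approximation argument of \cite{vdv}.

\section{Problem Statement and Background}
\label{sec:problem}

\subsection{Notations and context}

Time is divided into $m$ intervals. Individual $i$ has covariates $X_i\in\mathcal X$, a treatment $T_i\in\{0,1\}$, an event time $Y_i\in\{1,\dots,m+1\}$ and a censoring time $C_i\in\{0,\dots,m\}$. The value $m+1$ means survival past the horizon. We observe $n$ i.i.d.\ copies of $(X,T,Y^c,\delta)$, where $Y^c=Y\wedge C$ and $\delta=\mathbf 1\{Y\le C\}$.

A hypothesis is a pair $u=(u_0,u_1)$ of logit functions $u_t:\mathcal X\to\R^m$. With the convention $u_{t,m+1}=0$, it defines
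\[
f_t(x,j)=\frac{e^{u_{t,j}(x)}}{\sum_{l=1}^{m+1}e^{u_{t,l}(x)}},\qquad
\bar F_t(x,j)=\sum_{l>j}f_t(x,l).
\]
The loss is $L(u)=-\delta\log f_T(X,Y^c)-(1-\delta)\log\bar F_T(X,Y^c)$, and $\widehat R(u)$ is its sample mean. A star marks the true law.

\begin{assumption}\label{ass:causal}
Treatment is ignorable given $X$, and $Y$ and $C$ are independent given $(X,T)$. For some $\kappa\in(0,1/4]$,
\[
\kappa\le\Pp(T=1\mid X)\le1-\kappa,\qquad \Pp(C=m\mid X,T)\ge\kappa,\qquad \|u^\star\|_\infty\le1/\kappa .
\]
\end{assumption}

The propensity score and the censoring law are unknown, and no smoothness is asked of them.

\begin{assumption}\label{ass:enc}
The encoders are the maps $\phi=A\psi_\theta$. Here $A$ is any $d\times d$ matrix of operator norm at most $n$. The maps $\psi_\theta$, $\theta\in[0,1]^p$, send $\mathcal X$ into the unit ball of $\R^d$ and satisfy $|\psi_\theta(x)-\psi_{\theta'}(x)|\le n\|\theta-\theta'\|_\infty$. Moreover $1\le p\le n/\log n$.
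\end{assumption}

\begin{assumption}\label{ass:dens}
For every $\theta$, the vector $\psi_\theta(X)$ has a density bounded by $b_0$.
\end{assumption}

An encoder is thus a network followed by a free linear layer. Assumption~\ref{ass:dens} holds when $X$ has a bounded density and $\psi_\theta$ is invertible with a bounded inverse Jacobian, which is the kind of condition used in \cite{survcaus}.

The heads $h=(h_{t,j})$ are $2m$ functions in the RKHS $\mathcal H$ of the kernel $K(z,z')=e^{-|z-z'|^2/2}$ on $\R^d$. We write $K_z=K(z,\cdot)$ and $\|h\|^2=\sum_{t,j}\|h_{t,j}\|_{\mathcal H}^2$. The fitted logits are $u=h\circ\phi$.

The letters $c$ and $M$ denote positive constants that may change from line to line. They depend only on $d,m,\kappa,b_0$ and the smoothness $\beta$ introduced below. We take $n$ large and set
\[
\Lambda=(\log n)^{2d+2}.
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, uniformly over the laws considered.

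\subsection{Problem formulation}

\begin{definition}
Let $\CATE(x)=\bar F_1(x,m)-\bar F_0(x,m)$, and
\[
\PEHE(u)=\E_X\big[\CATE(X)-\CATE^\star(X)\big]^2,\qquad
\Err(u)=\sum_{t=0,1}\E_X\max_j\big|\bar F_t(X,j)-\bar F^\star_t(X,j)\big|^2 .
\]
The factual excess risk is $\ER(u)=\E[L(u)-L(u^\star)]$, and $\hER(u)=\widehat R(u)-\widehat R(u^\star)$.
\end{definition}

Note that $\PEHE\le2\,\Err$. We also write $\|u\|_2^2=\sum_t\E|u_t(X)|^2$.

Let $z_i=\phi(X_i)$, and let $n_t$ be the size of group $t$. Both groups are nonempty w.h.p., and we work on this event. Let $\hat p_t^\phi$ be the empirical law of the $z_i$ in group $t$, and $\hat p_t^{\phi,w}$ the same law with arbitrary probability weights $w$. The imbalance in Theorem~4.4 of \cite{survcaus} compares each group with the other group reweighted. We take its empirical Wasserstein version and optimize the weights:
\begin{equation}\label{eq:bal}
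\Bal(\phi)=\min_w\sum_{t=0,1}\frac{n_{1-t}}n\,W_1\big(\hat p^\phi_{1-t},\hat p_t^{\phi,w}\big)
=\frac1n\sum_{i=1}^n\ \min_{j:T_j\ne T_i}|z_i-z_j| .
\end{equation}
Indeed, any coupling moves $z_i$ at least as far as its nearest neighbor in the other group, and sending it there defines admissible weights.

For $\lambda\in[1/n,1]$ and $\gamma\ge0$, the estimator is $\hat u=\hat h\circ\hat\phi$, where
\begin{equation}\label{eq:obj}
(\hat\phi,\hat h)\in\arg\min_{\phi,h}\ \widehat R(h\circ\phi)+\lambda\|h\|^2+\gamma\,\Bal(\phi).
\end{equation}
Minimizers exist by compactness of the parameter set and weak compactness of balls in $\mathcal H$. Our statements apply to all of them. Comparison with $h=0$ at the same encoder gives $\lambda\|\hat h\|^2\le\log(m+1)$, so $\|\hat h\|\le n$ for any encoder penalty.

The objective \eqref{eq:obj} idealizes the SurvCaus algorithm. The heads are kernel machines with a squared ridge. The weights are unpenalized and enter only through the imbalance, in the form \eqref{eq:bal}. Our $\gamma$ plays the role of their $\gamma_{\mathrm{wd}}/n$.

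\begin{definition}
For $\beta>0$ and $1\le k\le d$, the class $\mathcal P(\beta,k)$ consists of the laws satisfying Assumption~\ref{ass:causal} for which
\[
u^\star_t(x)=G_t\big(U\psi_\theta(x)\big),\qquad t=0,1 .
\]
Here $\theta$ is arbitrary, $U$ is a $k\times d$ matrix with orthonormal rows, and each coordinate of $G_t$ lies in the unit ball of the H\"older space $C^\beta(\R^k)$.
\end{definition}

The case $k=1$ is that of a single prognostic score, as in the Cox and accelerated failure time models and in both simulation schemes of \cite{survcaus}.

Our lower bounds hold already in the \emph{linear setting}, where $\psi_\theta$ is the identity on the unit ball of $\R^d$, $m=1$ and $C\equiv1$. In that setting, with $U$ known, $u_0^\star=0$ and $X$ uniform on a cube, estimating the CATE is a $k$-variate regression problem. So no estimator has worst-case PEHE of smaller order than $n^{-2\beta/(2\beta+k)}$ \cite{stone}. We call this the minimax rate. The tools used in all the proofs are collected in Appendix~\ref{app:tools}.

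\section{Bounding the PEHE by the Imbalance}
\label{sec:bound}

\subsection{What reweighting cannot remove}

Let $a_1\ge\dots\ge a_d$ be the singular values of $A$, and define
\[
V(A)=\prod_{j=1}^d\max(1,a_j),\qquad
\rho(A)=\max_{1\le j\le d}\Big(\frac{a_1\cdots a_j}{n}\Big)^{1/j}.
\]
Up to constants, $V(A)$ is the number of unit cubes over which the encoder spreads the population, and $\rho(A)$ is the spacing of $n$ embedded points.

\begin{theorem}\label{thm:geom}
Under Assumptions~\ref{ass:causal}--\ref{ass:dens}, w.h.p.\ all encoders satisfy $\Bal(\phi)\ge c\,\rho(A)$. For any fixed encoder, w.h.p.\ $\Bal(\phi)\le M\rho(A)\log^2n$.
\end{theorem}

The propensity score affects only the constants. The weights absorb the systematic difference between the groups, and what remains is due to sampling. For $j$ singular values equal to $a$ and the others zero, $\rho(A)=a\,n^{-1/j}$. The penalty therefore charges a power of $n$ for each additional dimension, whereas a norm of $A$ charges a constant factor.

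\subsection{An oracle inequality}

Up to logarithms, the heads have one degree of freedom per occupied unit cube. Theorem~\ref{thm:geom} implies that the number of these cubes is at most $M(1+n\Bal(\phi))$. This leads to the following result, proved with Theorem~\ref{thm:geom} in Appendix~\ref{app:bound}.

\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{ass:causal}--\ref{ass:dens}, w.h.p., for all encoders and all heads with $\|h\|\le n$,
\begin{equation}\label{eq:bound}
c\,\Err(h\circ\phi)\le\hER(h\circ\phi)+\frac\Lambda2\,\Bal(\phi)+\frac{\Lambda p}n .
\end{equation}
If $\gamma\ge\Lambda$, then for any fixed encoder $\phi=A\psi_\theta$ and heads $h$, w.h.p.
\begin{equation}\label{eq:oracle}
\Err(\hat u)+\gamma\Bal(\hat\phi)\le M\Big\{\|h\circ\phi-u^\star\|_2^2+\lambda\|h\|^2+\gamma\rho(A)\log^2n+\frac{\Lambda p}n\Big\}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:bound} has the shape of the bound in \cite{survcaus}, which contains an unknown constant $C_\phi$ and a remainder $O(n^{-3/8})$. Here the multiplier is the same for all encoders, and the heads need no separate complexity term.

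\begin{remark}
The proof of \eqref{eq:oracle} applies to any point whose objective is within $1/n$ of the minimum. Since invertible matrices are dense, one may require $A$ to be invertible.
\end{remark}

\section{Effect of the Balancing Weight}
\label{sec:rates}

\subsection{The rate at each tuning}

For a threshold $\tau>0$, define
\[
\mathcal R_\tau(\lambda,\gamma)=\min\bigg\{1,\
\underbrace{\lambda^{\frac{2\beta}{2\beta+k}}}_{\text{ridge bias}}
+\underbrace{\big(\gamma n^{-1/k}\big)^{\frac{2\beta}{2\beta+1}}}_{\text{balancing bias}}
+\underbrace{\frac{\mathbf 1\{\gamma<\tau\}}{n\lambda}}_{\text{overfitting}}\bigg\}.
\]
The next theorem is our main result. The proofs for this section are in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:enc} and \ref{ass:dens}, for every law in $\mathcal P(\beta,k)$ and every $(\lambda,\gamma)$, w.h.p.
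\[
\PEHE(\hat u)\le M\Lambda p\;\mathcal R_\Lambda(\lambda,\gamma).
\]
\item[(ii)] In the linear setting, let $n^{-2\beta/(2\beta+k)}\le r\le1$. There is a law in $\mathcal P(\beta,k)$, with covariate density bounded by a constant depending only on $d$, under which the following holds w.h.p. Simultaneously for all $(\lambda,\gamma)$ with $\mathcal R_{1/\Lambda}(\lambda,\gamma)\ge r$,
\[
\PEHE(\hat u)\ge r\,(\log n)^{-M}.
\]
\end{enumerate}
\end{theorem}

For fixed $p$ the two bounds match up to logarithms, except in the window $1/\Lambda\le\gamma<\Lambda$ where the overfitting term switches off.

Take $k=1$ and $\lambda=1/n$. Below the window, the worst-case error does not decay polynomially. Across the window it falls to the minimax rate. It then grows like $\gamma^{2\beta/(2\beta+1)}$ until $\gamma$ reaches $n$. This is the qualitative shape observed in \cite{survcaus}.

\begin{corollary}\label{cor:main}
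Let Assumptions~\ref{ass:enc} and \ref{ass:dens} hold.
\begin{enumerate}
\item[(i)] Take $\lambda=1/n$ and $\gamma=\Lambda$. For every $\beta>0$ and every law in $\mathcal P(\beta,1)$, w.h.p.
\[
\PEHE(\hat u)\le\Lambda^2\big(n^{-2\beta/(2\beta+1)}+p/n\big).
\]
\item[(ii)] In the linear setting with $\gamma=0$, the best worst-case rate over $\mathcal P(\beta,k)$ is $n^{-2\beta/(4\beta+k)}$, up to logarithms. This remains true if $\lambda$ is chosen with knowledge of the data and of the true law.
\item[(iii)] If $k\ge2$, statement (ii) also holds when both $\lambda$ and $\gamma$ are chosen in this way.
\end{enumerate}
In (ii) and (iii), $b_0$ is at least the density bound of Theorem~\ref{thm:main}(ii).
\end{corollary}

For a single score and large $\beta$, balancing thus takes the PEHE from about $n^{-1/2}$ to about $n^{-1}$. Cross-validation of the unbalanced network cannot close this gap.

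\subsection{Comparison with other penalties}

One may ask whether a simpler regularizer of the encoder would do as well. Let $\Gamma:[0,\infty)^2\to[0,\infty]$ be nondecreasing in each argument, with $\Gamma(0,0)=0$. Replace $\gamma\Bal(\phi)$ in \eqref{eq:obj} by
\begin{equation}\label{eq:gamma}
\Gamma\big(\|A\|_F,\ W_1(\hat p_0^\phi,\hat p_1^\phi)\big).
\end{equation}
This covers weight decay, norm constraints, the unweighted Wasserstein penalty of \cite{shalit}, and their combinations.

\begin{theorem}\label{thm:baselines}
In the linear setting, let $d\ge2\beta+k$. There is a law in $\mathcal P(\beta,k)$, with bounded covariate density, under which the following holds w.h.p. For all $\lambda\in[1/n,1]$ and all $\Gamma$, every minimizer with the penalty \eqref{eq:gamma} satisfies
\[
\PEHE(\hat u)\ge n^{-2\beta/(4\beta+k)}(\log n)^{-M}.
\]
\end{theorem}

The sample weights are therefore essential. Under confounding, the unweighted distance charges as much for resolving one confounded direction as for resolving all directions.

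\section{An Optimal Penalty for Several Scores}
\label{sec:plus}

The Wasserstein penalty fails for $k\ge2$ because it charges $(V(A)/n)^{1/k}$ for a $k$-dimensional representation whose statistical cost is $V(A)/n$. To correct this, we make short moves free and put a ridge on the transport plan. Let $\omega(x)=\min\{1,(x-1)_+\}$ and
\[
\Bal^+(\phi)=\min_w\frac1n\sum_{i=1}^n\ \sum_{j:T_j\ne T_i}\Big\{w_{ij}\,\omega(|z_i-z_j|)+w_{ij}^2\Big\},
\]
where each row $(w_{ij})_j$ is a probability vector. With $\omega(x)=x$ and no quadratic term, this is $\Bal$.

Quadratic regularization of transport plans is studied in \cite{blondel}. Here it makes the penalty behave like the average inverse number of neighbors in the other group. It is thus akin to the counterfactual variance of \cite{zhang} and to the similarity measure of \cite{pathak}.

\begin{theorem}\label{thm:plus}
Under Assumptions~\ref{ass:causal} and \ref{ass:enc} alone, \eqref{eq:bound} holds with $\Bal^+$ in place of $\Bal$. Use $\Bal^+$ in \eqref{eq:obj} with $\lambda=1/n$ and $\gamma=\Lambda$. Then for all $\beta>0$, $k\le d$ and every law in $\mathcal P(\beta,k)$, w.h.p.
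\[
\PEHE(\hat u)\le\Lambda^2\big(n^{-2\beta/(2\beta+k)}+p/n\big).
\]
\end{theorem}

The covariates need not have a density and the encoders need not be invertible. The proof is in Appendix~\ref{app:plus}, and Table~\ref{tab} summarizes the results.

\begin{table}[ht]\centering
\caption{Best exponent $x$ in the worst-case rate $n^{-x}$ of the PEHE, in the linear setting.}\label{tab}
\begin{tabular}{lcc}\toprule
Encoder penalty & $k=1$ & $k\ge2$\\\midrule
None & $2\beta/(4\beta+1)$ & $2\beta/(4\beta+k)$\\
Weight decay or unweighted Wasserstein ($d\ge2\beta+k$) & $2\beta/(4\beta+1)$ & $2\beta/(4\beta+k)$\\
Reweighted Wasserstein, $\Bal$ & $2\beta/(2\beta+1)$ & $2\beta/(4\beta+k)$\\
Ridge on the plan, $\Bal^+$ & $2\beta/(2\beta+1)$ & $2\beta/(2\beta+k)$\\\midrule
Minimax & $2\beta/(2\beta+1)$ & $2\beta/(2\beta+k)$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and discussion}

Representation balancing can improve the rate of a treatment effect estimator by a power of $n$. Under overlap, the gain comes from the chance imbalance that remains after reweighting, which measures how much noise the heads can fit. For the Wasserstein distance this measure has the right order for one score and is too large for several.

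The results concern global minimizers with Gaussian kernel heads and $\lambda\ge1/n$. The exponents of the suboptimal methods may be different for other heads. The dimension $d$ and the time grid are fixed, and the power of the logarithm grows with $d$. We do not treat encoders with more parameters than observations, nor studies without overlap, where the systematic imbalance may have a role of its own.

\appendix

\section{Details for Section~\ref{sec:problem}}
\label{app:tools}

\begin{lemma}[Heads]\label{lem:rkhs}
\begin{enumerate}
\item[(a)] For $h\in\mathcal H$, $v\in\R^d$ and $q\ge0$, we have $\|\partial_v^qh\|_\infty\le\sqrt{2^qq!}\,|v|^q\|h\|$.
\item[(b)] On any unit cube, the ball $\{\|h\|\le n\}$ has a $1/n$-net for the supremum norm with at most $\exp(M\log^{d+1}n)$ elements.
\item[(c)] Let $G$ be in the unit ball of $C^\beta(\R^k)$ and let $a\ge1$. There is $h\in\mathcal H$ with $\|h\|^2\le Ma^k$ and $|h(ax,0)-G(x)|\le Ma^{-\beta}$ for $|x|\le1$.
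\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spectral measure of $K$ is the law of a standard Gaussian vector $\xi$. So the functional $h\mapsto\partial_v^qh(z)$ has squared norm $\E\langle\xi,v\rangle^{2q}\le2^qq!\,|v|^{2q}$.

(b) Let $q=\lceil\log n\rceil$. By (a), the Taylor polynomial of degree $q-1$ approximates $h$ on the cube within $n\sqrt{(2d)^q/q!}\le1/(2n)$. These polynomials lie in a ball of radius $n+1$ of a normed space of dimension at most $q^d$. The volume bound on covering numbers concludes.

(c) Multiply $G$ by a fixed smooth, compactly supported cutoff equal to one on the unit ball, to obtain $\tilde G$. Let $\chi$ be a real Schwartz function whose Fourier transform has compact support and equals one near zero. Then $\chi$ has integral one and all its other moments vanish. For $g=\chi*\tilde G(\cdot/a)$, Taylor's formula gives $|g(ax)-\tilde G(x)|\le Ma^{-\beta}$. The squared norm of $g$ in the Gaussian RKHS on $\R^k$ is a constant times
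\[
\int|\hat g(\xi)|^2e^{|\xi|^2/2}d\xi\le M\int\tilde G(x/a)^2dx\le Ma^k .
\]
The function $h(z',z'')=g(z')e^{-|z''|^2/2}$ has the same norm in $\mathcal H$.
\end{proof}

For a law in $\mathcal P(\beta,k)$ and $1\le a\le n$, let $A_a$ be the matrix $aU$ completed by zero rows, and let $\phi_a=A_a\psi_\theta$. Part (c) provides heads $h_a$ such that
\begin{equation}\label{eq:comp}
\|h_a\circ\phi_a-u^\star\|_2^2\le Ma^{-2\beta},\quad\|h_a\|^2\le Ma^k,\quad V(A_a)=a^k,\quad\rho(A_a)=an^{-1/k}.
\end{equation}

\begin{lemma}[Loss]\label{lem:loss}
Let $H^2(u)=1-\E\exp\{-\frac12(L(u)-L(u^\star))\}$. Then $c\,\Err(u)\le2H^2(u)\le\ER(u)$. For any fixed $u$, w.h.p.
\[
\hER(u)\le M\Big(\|u-u^\star\|_2^2+\frac{\log n}n\Big).
\]
\end{lemma}

\begin{proof}
The variable $e^{-(L(u)-L(u^\star))}$ is the likelihood ratio of two laws of the observation that share the covariate, treatment and censoring distributions. So $H^2$ is one minus their Hellinger affinity.

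Given $(X,T)=(x,t)$, an observed event at time $j\le m$ has probability $f_t(x,j)\Pp(C\ge j\mid x,t)$. Hence $\kappa\max_j|\bar F_t-\bar F_t^\star|$ is at most the $L_1$ distance between the two conditional laws. The square of this distance is at most eight times one minus their affinity. Integrating and using overlap gives $\Err\le8H^2/\kappa^3$. The bound $2H^2\le\ER$ follows from $1-e^{-x}\le x$.

As a function of the logits, $L$ is a difference of two log-sum-exp functions. It has a bounded gradient and a bounded Hessian, and its gradient at $u^\star$ has conditional mean zero. So the mean and the variance of $L(u)-L(u^\star)$ are both at most $M\|u-u^\star\|_2^2$. By Chebyshev's inequality, w.h.p.\ $\hER(u)\le M\|u-u^\star\|_2^2+M\|u-u^\star\|_2\sqrt{\log n/n}$.
\end{proof}

We fix a grid of pairs $(A',\theta')$ with at most $\exp(Mp\log n)$ elements and the following property. For all $\theta$ and $\|A\|\le n^2$, some grid point satisfies $\|A-A'\|\le n^{-2}$ and $\sup_x|A\psi_\theta(x)-A'\psi_{\theta'}(x)|\le n^{-2}$. Such a grid exists by Assumption~\ref{ass:enc}.

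Let $N(\phi)$ be the number of cubes $l+[0,1)^d$, $l\in\mathbb Z^d$, that contain at least one $z_i$.

\begin{lemma}[Uniform bounds]\label{lem:unif}
Under Assumptions~\ref{ass:causal} and \ref{ass:enc}, w.h.p., all $u=h\circ\phi$ with $\|h\|\le n$ satisfy
\begin{align}
c\,\Err(u)&\le\hER(u)+\frac Mn\big(N(\phi)\log^{d+1}n+p\log n\big),\label{eq:U1}\\
c\,\Err(u)&\le\hER(u)+M(1+\|h\|)\sqrt{p\log n/n}.\label{eq:U2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:U1}, we build a deterministic family of hypotheses $u'$. Choose a grid encoder $\phi'$ and a union $S$ of $q\le n$ lattice cubes that meet its range. On each of these cubes, choose $2m$ elements of the net of Lemma~\ref{lem:rkhs}(b). Let $u'(x)$ be their values at $\phi'(x)$ if $\phi'(x)\in S$, and let $u'(x)=u^\star(x)$ otherwise. For each $q$ there are at most $e^{x_q}$ choices, where $x_q=M(q\log^{d+1}n+p\log n)\ge2\log n$.

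Since $\E e^{-n\hER(u')/2}\le e^{-nH^2(u')}$, Markov's inequality shows that
\[
2H^2(u')\le\hER(u')+4x_q/n
\]
fails with probability at most $e^{-2x_q}$. Also, if $\Pp(\phi'(X)\notin S)>2x_q/n$, then $S$ contains all the $\phi'(X_i)$ with probability at most $e^{-2x_q}$. By a union bound, w.h.p.\ neither event occurs for any choice.

Given $(\phi,h)$, take $\phi'$ close to $\phi$, and let $S$ be the union of the cubes occupied by the $\phi'(X_i)$. Then $q\le3^dN(\phi)$ and $\Pp(\phi'(X)\notin S)\le2x_q/n$. By Lemma~\ref{lem:rkhs}(a) and (b), some $u'$ is within $M/n$ of $u$ wherever $\phi'(x)\in S$. Therefore
\[
|\hER(u)-\hER(u')|\le M/n,\qquad\Err(u)\le\Err(u')+M/n+4x_q/n .
\]
Lemma~\ref{lem:loss} now gives \eqref{eq:U1}.

For \eqref{eq:U2}, fix a grid encoder and a radius $B\in\{1,2,4,\dots\}$ with $B\le2n$. We use the contraction inequality of \cite{maurer}: for $1$-Lipschitz maps $F_i:\R^m\to\R$, any set of arrays $(y_{ij})$ and independent random signs,
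\[
\E\sup_y\sum_i\epsilon_iF_i(y_{i\cdot})\le\sqrt2\,\E\sup_y\sum_{i,j}\epsilon_{ij}y_{ij}.
\]
Together with symmetrization and $K(z,z)=1$, it gives $\E\sup_{\|h\|\le B}(\ER-\hER)\le MB/\sqrt n$. The loss differences are bounded by $MB$. By the bounded differences inequality and a union bound, w.h.p.\ the supremum is at most $MB\sqrt{p\log n/n}$ for all grid encoders and all radii. Moving off the grid costs $M/n$, and Lemma~\ref{lem:loss} concludes.
\end{proof}

\section{Details for Section~\ref{sec:bound}}
\label{app:bound}

We use four facts about an encoder $\phi=A\psi_\theta$.
\begin{enumerate}
\item[(F1)] The range of $\phi$ lies in a box with sides $2a_j$. It can therefore be split into at most $MV(A/x)$ cells of diameter at most $x$. In particular $N(\phi)\le MV(A)$.
\item[(F2)] Under Assumption~\ref{ass:dens}, integration in the singular coordinates gives
\[
\sup_z\E K(z,\phi(X))\le b_0\prod_j\min(2,\sqrt{2\pi}/a_j)\le M/V(A).
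\]
So every ball of radius $2$ has probability at most $M/V(A)$.
\item[(F3)] We have $V(A/x)=\max_{0\le j\le d}a_1\cdots a_j/x^j$. Hence $V(A/x)\ge n\rho(A)/x$ if $x\le\rho(A)$, and $V(A/x)\le\max(1,n\rho(A)/x)$ if $x\ge\rho(A)$.
\item[(F4)] Fix $\phi$ and a partition of its range. With probability at least $1-n^{-2}$, every cell holding at least $M\log n$ sample points has a fraction at least $\kappa/2$ of them in each group. This is Hoeffding's inequality given the covariates, with a union bound over at most $n$ occupied cells.
\end{enumerate}

\paragraph{Proof of Theorem~\ref{thm:geom}.}
The case $A=0$ is trivial. For the lower bound, let $\epsilon\in(0,1)$ be a constant chosen below, and put $\tilde A=A/(\epsilon\rho(A))$. Since $\rho(A)\ge a_1/n$, we have $\|\tilde A\|\le n/\epsilon\le n^2$. By (F3), $V(\tilde A)\ge n/\epsilon$. The grid point close to $(\tilde A,\theta)$ therefore has $V(A')\ge2^{-d}n/\epsilon$.

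Fix a grid point with this property, and reveal the embedded points one at a time. By (F2), each falls within distance $2$ of an earlier one with conditional probability at most $M\epsilon$. The probability that at least $n/4$ of them do so is at most $2^n(M\epsilon)^{n/4}$. The grid has at most $e^{Mn}$ elements. So, for $\epsilon$ small enough, w.h.p.\ this happens at no such grid point.

On that event, at least $3n/4$ of the points $\tilde A\psi_\theta(X_i)$ are at mutual distance greater than $1$. Each remaining point lies within $1/2$ of at most one of them. So at least $n/2$ points have no other point within distance $1/2$. By \eqref{eq:bal}, $\Bal(\tilde A\psi_\theta)\ge1/4$, which means that $\Bal(\phi)\ge\epsilon\rho(A)/4$.

For the upper bound, write $\rho=\rho(A)$. All distances are at most $2a_1\le2n\rho$. For $1\le2^j\le2n$, (F1) and (F3) give a partition into at most $Mn2^{-j}$ cells of diameter at most $2^j\rho$. By (F4), w.h.p.\ for all such $j$, at most $Mn2^{-j}\log n$ points have no member of the other group within distance $2^j\rho$. Thus
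\[
\Bal(\phi)\le\rho+\sum_j2^{j+1}\rho\cdot M2^{-j}\log n\le M\rho\log^2n.
\]
\qed

\paragraph{Proof of Theorem~\ref{thm:oracle}.}
If $\rho(A)\le1$, then (F1) and (F3) give $N(\phi)\le M(1+n\rho(A))$. If $\rho(A)>1$, the same holds because $N(\phi)\le n$. By Theorem~\ref{thm:geom}, w.h.p.\ $N(\phi)\le M(1+n\Bal(\phi))$ for all encoders. Inserting this in \eqref{eq:U1} proves \eqref{eq:bound}.

For $\gamma\ge\Lambda$, \eqref{eq:bound} and the definition of the estimator give
\[
c\,\Err(\hat u)+\frac\gamma2\Bal(\hat\phi)
\le\hER(\hat u)+\gamma\Bal(\hat\phi)+\frac{\Lambda p}n
\le\hER(h\circ\phi)+\lambda\|h\|^2+\gamma\Bal(\phi)+\frac{\Lambda p}n .
\]
Lemma~\ref{lem:loss} and the upper bound of Theorem~\ref{thm:geom} yield \eqref{eq:oracle}. \qed

\section{Details for Section~\ref{sec:rates}}
\label{app:rates}

\subsection{The upper bound}

\paragraph{Proof of Theorem~\ref{thm:main}(i).}
Let $\mathcal R=\mathcal R_\Lambda(\lambda,\gamma)$. We may assume $\mathcal R<1$. Put $a=\mathcal R^{-1/(2\beta)}$. Since $\lambda\ge1/n$, we have $1\le a\le n$ and $\mathcal R\ge\lambda\ge1/n$. By the definition of $\mathcal R$, each of $a^{-2\beta}$, $\lambda a^k$ and $\gamma an^{-1/k}$ is at most $\mathcal R$.

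If $\gamma\ge\Lambda$, apply \eqref{eq:oracle} with \eqref{eq:comp}. If $\gamma<\Lambda$, then \eqref{eq:U2} gives
\[
c\,\Err(\hat u)\le\hER(\hat u)+\lambda\|\hat h\|^2+\lambda+\frac{Mp\log n}{n\lambda}.
\]
The first two terms sum to at most $\hER(h_a\circ\phi_a)+\lambda\|h_a\|^2+\gamma\Bal(\phi_a)$. By Lemma~\ref{lem:loss} and Theorem~\ref{thm:geom}, this is w.h.p.\ at most $M\mathcal R\log^2n$. Finally $1/(n\lambda)\le\mathcal R$ in this case. \qed

\subsection{A law that is hard for all tunings}

The law has a rare subgroup with a strong effect and common subgroups with a weak, oscillating effect. Capturing the oscillation forces the encoder to be large. Capturing the rare subgroup forces it to be small.

We work in the linear setting, with $p=1$. The loss is $\log(1+e^u)-\delta u$, and we write $\sigma(u)=e^u/(1+e^u)$. Given $r\in[n^{-2\beta/(2\beta+k)},1]$, set
\[
s^2=r(\log n)^{-\max(6d+6,\,6\beta)},\qquad J=s^{-1/\beta},\qquad V^\circ=n\Lambda^2s^2 .
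\]
For large $n$ these satisfy
\begin{equation}\label{eq:sizes}
\Lambda/n\le s^2\le r/\Lambda^3,\qquad J\ge r^{-1/(2\beta)}\log^3n,\qquad\Lambda\le V^\circ\le nr/\Lambda .
\end{equation}

Fix disjoint closed intervals $I_0,\dots,I_k\subset[0,d^{-1/2}]$ of positive length, and let $B_l=I_l\times[0,d^{-1/2}]^{d-1}$. These boxes lie in a cube of diameter one. The law is defined as follows.
\begin{itemize}
\item $X$ is uniform on $B_0$ with probability $s^2$, and uniform on each of $B_1,\dots,B_k$ with probability $(1-s^2)/k$.
\item The propensity score is $1/2+x_1/4$.
\item We have $u_0^\star=0$. On $B_0$, $u_1^\star=b$. On $B_l$ with $l\ge1$, $u_1^\star(x)=bs\cos(Jx_l)$.
\end{itemize}
The density of $X$ is bounded in terms of $d$. Joining the pieces of $u_1^\star$ with smooth cutoffs in $x_1$ shows that the law is in $\mathcal P(\beta,k)$ for a small constant $b\in(0,1]$.

Let $c_0\in(0,1/(2\sqrt k)]$ be smaller than all the gaps between the intervals. Call a unit vector $v$ \emph{active} if $|v_l|\ge c_0$ for some $1\le l\le k$.

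\begin{lemma}\label{lem:hard}
Fix a matrix $A^\circ$ with $V(A^\circ)=V^\circ$. There is a constant $c_1>0$ such that the following holds w.h.p. Let $\lambda\in[1/n,1]$, and let $\Pen$ be any $[0,\infty]$-valued function of $A$, possibly data-dependent, with $\Pen(0)=0$. Suppose that $(\hat A,\hat h)$ minimizes $\widehat R(h\circ A)+\lambda\|h\|^2+\Pen(A)$ and that $\PEHE(\hat u)<c_1s^2$. Then:
\begin{enumerate}
\item[(a)] $|\hat Av|\ge J/\log n$ for every active $v$, and in particular $\hat a_k\ge J/\log n$;
\item[(b)] $V(\hat A)\le Ms^2/\lambda$ and $\lambda^{2\beta/(2\beta+k)}\le\Lambda s^2$;
\item[(c)] $\Pen(\hat A)\le2\Lambda s^2$;
\item[(d)] if $1/(n\lambda)\ge\Lambda^2s^2$, then $\Pen(A^\circ)\ge\Pen(\hat A)+c\Lambda^2s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event where \eqref{eq:U1} holds, $B_0$ contains at most $2ns^2$ sample points, and $\hER(0)\le Ms^2$. By \eqref{eq:sizes} and Lemma~\ref{lem:loss}, it has high probability. Part (d) adds events that depend only on $A^\circ$ and the data. None of them depends on $\lambda$ or $\Pen$.

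Put
\[
F=\hat u_1-\hat u_0,\qquad\Delta=\sigma(\hat u_1)-\sigma(\hat u_0),\qquad\Delta^\star=\sigma(u_1^\star)-1/2 .
\]
Then $\PEHE(\hat u)=\E_X(\Delta-\Delta^\star)^2$. The function $\Delta$ has the sign of $F$, and $|\Delta|\le|F|/4$. The function $\Delta^\star$ has the sign of $u_1^\star$, and $|\Delta^\star|\ge|u_1^\star|/5$.

\emph{(a)} Suppose that $|v_l|\ge c_0$ for some $1\le l\le k$ and that $|\hat Av|<J/\log n$. Let $q=\lceil\log n\rceil$. Consider a segment in $B_l$, parallel to $v$, along which $\cos(Jx_l)$ completes $2q$ periods. Its length is $\ell=4\pi q/(J|v_l|)$, so that $\ell|\hat Av|\le M$.

If $F$ has at least $q$ zeros on the segment, the remainder formula for Lagrange interpolation and Lemma~\ref{lem:rkhs}(a) give, on the whole segment,
\[
|F|\le\frac{\ell^q}{q!}\|\partial_v^qF\|_\infty\le\frac{2nM^q}{\sqrt{q!}}\le\frac1n=o(s).
\]
Otherwise $F$ keeps a constant sign on each of at least $q$ periods. On half of each such period, $\Delta$ and $\Delta^\star$ have opposite signs.

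In both cases the average of $(\Delta-\Delta^\star)^2$ on the segment is at least $cs^2$. Since $\ell\to0$, disjoint segments of this kind fill at least half of $B_l$. Fubini's theorem gives $\PEHE(\hat u)\ge cs^2$, a contradiction if $c_1$ is small.

All unit vectors supported on the first $k$ coordinates are active. The bound on $\hat a_k$ follows from the Courant--Fischer formula.

\emph{(b)} The average of $(\Delta-\Delta^\star)^2$ on $B_0$ is below $c_1$, and $\Delta^\star\ge b/5$ there. So the average of $|F|$ on $B_0$ is at least $c$ if $c_1$ is small. The first-order condition for the heads is
\[
\hat h_t=\frac1{2n\lambda}\sum_{i:T_i=t}\big(\delta_i-\sigma(\hat u_t(X_i))\big)K_{\hat AX_i},
\qquad\text{so}\qquad
|F(x)|\le\frac1{2n\lambda}\sum_{i=1}^nK(\hat Ax,\hat AX_i).
\]
If $x\in B_0$ and $X_i\notin B_0$, the vector $x-X_i$ has length at least $c_0$ and an active direction. By (a) and \eqref{eq:sizes}, $|\hat A(x-X_i)|\ge\log n$. These terms contribute at most $ne^{-(\log n)^2/2}=o(1)$.

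There are at most $2ns^2$ other terms. By (F2) for the uniform law on $B_0$, each of their kernels has average at most $M/V(\hat A)$. Hence $c\le Ms^2/(\lambda V(\hat A))+o(1)$, which is the first claim. Since $V(\hat A)\ge\hat a_k^k$, part (a) then gives $\lambda\le Ms^{2+k/\beta}\log^kn$, and the second claim follows.

\emph{(c)} By (b) and (F1), $N(\hat\phi)\le Mns^2$. So \eqref{eq:U1} gives
\begin{equation}\label{eq:nofit}
\hER(\hat u)\ge-\Lambda s^2 .
\end{equation}
Comparison with $A=0$ and $h=0$ yields $\Pen(\hat A)\le\hER(0)-\hER(\hat u)\le2\Lambda s^2$.

\emph{(d)} We construct heads that fit the noise at $A^\circ$. Let $z_i=A^\circ X_i$, and let $\mathbf K$ be their Gram matrix. By (F2), Chernoff's bound and $n/V^\circ\ge\Lambda$, w.h.p.\ all row sums of $\mathbf K$ are at most $Mn/V^\circ$. The same bound then holds for $\|\mathbf K\|$. Define
\[
\zeta=\frac1n\sum_iT_i\big(\delta_i-\tfrac12\big)K_{z_i}
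=\underbrace{\frac1n\sum_iT_i\xi_iK_{z_i}}_{\zeta_0}
+\underbrace{\frac1n\sum_iT_i\Delta^\star(X_i)K_{z_i}}_{\zeta_1},
\]
where $\xi_i=\delta_i-\sigma(u^\star_{T_i}(X_i))$. Since $\sum_i\Delta^\star(X_i)^2\le3ns^2$, we have $\|\zeta_1\|^2\le Ms^2/V^\circ=o(1/n)$.

Given the covariates and treatments, the $\xi_i$ are independent and centered, with $1/4\le|\xi_i|\le1$. The diagonal terms of $\|\zeta_0\|^2$ sum to at least $n_1/(16n^2)$. The off-diagonal sum is centered, with variance at most
\[
2n^{-4}\sum_{i,j}\mathbf K_{ij}^2\le\frac M{n^2V^\circ}=o(n^{-2}).
\]
Therefore $\|\zeta\|^2\ge c/n$ w.h.p.

Take $h_0=0$ and $h_1=\alpha\zeta$. We have $\log(1+e^u)-\delta u\le\log2-(\delta-\frac12)u+u^2/8$ and $\sum_ih_1(z_i)^2\le\|\mathbf K\|\,\|h_1\|^2$. The hypothesis of (d) says that $\lambda\le1/V^\circ$. Hence
\[
\hER(h\circ A^\circ)+\lambda\|h\|^2\le\hER(0)-\alpha\|\zeta\|^2+\frac{M\alpha^2}{V^\circ}\|\zeta\|^2 .
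\]
For $\alpha=V^\circ/(2M)$, the right side is at most $Ms^2-cV^\circ/n=Ms^2-c\Lambda^2s^2$. The encoder $A^\circ$ is admissible because $\|A^\circ\|\le V^\circ\le n$. Minimality and \eqref{eq:nofit} give
\[
-\Lambda s^2+\Pen(\hat A)\le Ms^2-c\Lambda^2s^2+\Pen(A^\circ),
\]
which proves (d).
\end{proof}

\subsection{The lower bounds}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
Apply Lemma~\ref{lem:hard} with $\Pen=\gamma\Bal$ and $A^\circ=\mathrm{diag}(V^\circ,0,\dots,0)$. We also work on the events of Theorem~\ref{thm:geom}, using its upper bound at $A^\circ$. Suppose that $\PEHE(\hat u)<c_1s^2$ for some $(\lambda,\gamma)$. We bound the three terms of $\mathcal R_{1/\Lambda}(\lambda,\gamma)$.

The first term is at most $\Lambda s^2$ by (b).

For the second, (a) gives $\Bal(\hat\phi)\ge c\,\hat a_kn^{-1/k}\ge cJn^{-1/k}/\log n$. By (c), it follows that $\gamma n^{-1/k}\le M\Lambda s^{2+1/\beta}\log n$. So the second term is at most $\Lambda^2s^2$.

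For the third, suppose that $1/(n\lambda)\ge\Lambda^2s^2$. Since $\rho(A^\circ)=\Lambda^2s^2$, part (d) gives
\[
c\Lambda^2s^2\le\gamma\Bal(A^\circ)\le M\gamma\Lambda^2s^2\log^2n .
\]
Then $\gamma\ge1/\Lambda$ and the indicator vanishes. So the third term is at most $\Lambda^2s^2$ in every case.

We conclude that $\mathcal R_{1/\Lambda}(\lambda,\gamma)\le3\Lambda^2s^2<r$. Thus all pairs with $\mathcal R_{1/\Lambda}(\lambda,\gamma)\ge r$ have $\PEHE(\hat u)\ge c_1s^2$. \qed

\paragraph{Proof of Corollary~\ref{cor:main}.}
For (i), use \eqref{eq:oracle} and \eqref{eq:comp} with $a=n^{1/(2\beta+1)}$.

Let $r_k=n^{-2\beta/(4\beta+k)}$. The ridge term increases with $\lambda$ and $1/(n\lambda)$ decreases. Both equal $r_k$ at $\lambda=n^{-(2\beta+k)/(4\beta+k)}$. Theorem~\ref{thm:main}(i) at this $\lambda$ and $\gamma=0$ gives the upper bounds in (ii) and (iii).

It also follows that $\mathcal R_{1/\Lambda}(\lambda,\gamma)\ge r_k$ for all $\lambda$ when $\gamma<1/\Lambda$. If $k\ge2$ and $\gamma\ge1/\Lambda$, the balancing term is at least $r_k/\Lambda$, because $(2\beta+1)k\ge4\beta+k$. Theorem~\ref{thm:main}(ii) with $r=r_k/\Lambda$ gives both lower bounds, simultaneously over the tunings. \qed

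\paragraph{Proof of Theorem~\ref{thm:baselines}.}
Apply Lemma~\ref{lem:hard} with $r=r_k$, the penalty \eqref{eq:gamma}, and $A^\circ=(V^\circ)^{1/d}I$. Suppose that $\PEHE(\hat u)<c_1s^2$. By (b), the ridge term is at most $r_k$, so $1/(n\lambda)\ge r_k\ge\Lambda^2s^2$. Parts (c) and (d) then give $\Pen(A^\circ)>\Pen(\hat A)$.

We show that both arguments of $\Gamma$ are smaller at $A^\circ$ than at $\hat A$, which is a contradiction. By \eqref{eq:sizes} and $d\ge2\beta+k$,
\[
(V^\circ)^{1/d}\le(nr_k)^{1/(2\beta+k)}=r_k^{-1/(2\beta)}\le J/\log^3n .
\]
The covariates lie in a set of diameter one, so both arguments at $A^\circ$ are at most $\sqrt d\,J/\log^3n$.

At $\hat A$, part (a) gives $\|\hat A\|_F\ge J/\log n$. Let $D$ be the treated sample mean of the covariates minus the control sample mean. The coordinates of $X$ are independent, the variance of the first is at least $c$, and the propensity score is $1/2+x_1/4$. So w.h.p.\ $D_1\ge c$ and the other coordinates of $D$ are $o(1)$. The direction of $D$ is then active. By Jensen's inequality and (a),
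\[
W_1\big(\hat p_0^{\hat\phi},\hat p_1^{\hat\phi}\big)\ge|\hat AD|\ge cJ/\log n .
\]
\qed

\section{Details for Section~\ref{sec:plus}}
\label{app:plus}

\paragraph{Proof of Theorem~\ref{thm:plus}.}
The problem defining $\Bal^+$ separates over the rows. Let $e_i$ be the minimum for row $i$, so that $n\Bal^+(\phi)=\sum_ie_i$. Let $q_i(x)$ be the number of points of the other group within distance $x$ of $z_i$. Then
\begin{equation}\label{eq:rows}
\frac1{4\max(1,q_i(2))}\le e_i\le\frac2{\max(1,q_i(1))}.
\end{equation}
For the upper bound, use uniform weights on the $q_i(1)$ neighbors, or any weights if there are none. For the lower bound, either half of the mass goes beyond distance $2$ and costs at least $1/2$, or half of it lies on $q_i(2)$ points and the quadratic term is at least $1/(4q_i(2))$.

Let $n_Q$ be the number of sample points in a lattice cube $Q$. Call two cubes adjacent if their distance is at most $2$. Call an occupied cube $Q$ dominant if $n_{Q'}\le2n_Q$ for all adjacent $Q'$. In a dominant cube $q_i(2)\le Mn_Q$, so by \eqref{eq:rows} the cube contributes at least $c$ to $\sum_ie_i$.

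From an occupied cube that is not dominant, move to an adjacent cube with more than twice as many points. A dominant cube is reached in at most $\log_2n$ steps. Each dominant cube can be reached in this way from at most $M\log^dn$ cubes. So for every encoder,
\[
N(\phi)\le Mn\Bal^+(\phi)\log^dn .
\]
Inserting this in \eqref{eq:U1} proves \eqref{eq:bound} for $\Bal^+$.

Next, fix an encoder and use (F1) to split its range into at most $MV(A)$ cells of diameter at most one. By (F4) and \eqref{eq:rows}, w.h.p.\ each cell with at least $M\log n$ points contributes at most $4/\kappa$ to $\sum_ie_i$. Each other cell contributes at most $2M\log n$. Hence $\Bal^+(\phi)\le MV(A)\log n/n$.

Arguing as for \eqref{eq:oracle}, with $\lambda=1/n$, $\gamma=\Lambda$ and the comparison point \eqref{eq:comp}, we obtain w.h.p.
\[
\Err(\hat u)\le M\Big\{a^{-2\beta}+\frac{a^k}n\,\Lambda\log n+\frac{\Lambda p}n\Big\}.
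\]
The choice $a=n^{1/(2\beta+k)}$ completes the proof. \qed

\end{document}
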